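# Agnostic Subspace Clustering in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subspace clustering with no assumption on the subspaces, the points or the noise. Suppose $N$ points lie near a union of $L$ subspaces of dimension $d$. For any fixed $\eta>0$, we fit the points within a factor $1+\eta$ of the best such union, using $\tilde O(L^{1+\epsilon})$ subspaces of dimension $d^{O(\log\log L)/\epsilon}$. The running time is a polynomial whose degree is an absolute constant. Under a planted dense subhypergraph conjecture, no polynomial-time algorithm achieves dimension $d^c$ with $c<1/\epsilon$, for $\epsilon<1/2$.

## 1 Introduction

Trajectories of rigid bodies (Costeira and Kanade, 1998) and face images under changing light (Basri and Jacobs, 2003) are well described by a union of low-dimensional subspaces. Subspace clustering asks for that union, given unlabelled points. In applications the description is only approximate, and little is known about where the subspaces lie or how the errors arise.

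The best understood method is Sparse Subspace Clustering (SSC; Elhamifar and Vidal, 2013), which regresses each point on the others with an $\ell_1$ penalty. Wang and Xu (2013) showed that it makes no false connections under adversarial noise of order $r(r-\mu)$. Here the inradius $r$ measures how well the points fill their subspace, and the incoherence $\mu$ measures how close the other subspaces come.

Two of their observations motivate this paper. First, their guarantee applies to every decomposition of the data into signal and noise that meets their conditions, a property they call *agnostic subspace clustering*. Second, for random subspaces the number $L$ of subspaces matters only logarithmically. Both statements need $\mu<r$, which the user can neither arrange nor check. Can an efficient algorithm compete with *every* decomposition and remain insensitive to $L$?

Some relaxation is needed, since it is NP-hard to decide whether $L$ lines cover a planar point set (Megiddo and Tamir, 1982). One can allow more subspaces, or larger ones. For the squared loss, principal component analysis (PCA) matches the best union with one subspace of dimension $Ld$. This says nothing when $Ld$ exceeds the ambient dimension.

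We show that the dimension can be made almost independent of $L$. For arbitrary data, $\tilde O(L^{1+\epsilon})$ subspaces of dimension $d^{O(\log\log L)/\epsilon}$ that nearly match the best union can be found in polynomial time. For example, when $d$ is polylogarithmic in $L$, the dimension falls from more than $L$ to $\exp(O((\log\log L)^2))$.

The main difficulty is that noise can create correlations that hide a cluster. We remove them by a self-expressive iteration, in which each vector subtracts a small combination of its neighbors. The key lemma says that if this iteration damages a cluster, it also exposes a cheap way to locate that cluster.

Section 2 reviews earlier work, Section 3 gives the setup and the method, and Section 4 states the results. Sections 5 and 6 contain the proofs, and Section 7 lists open problems.

## 2 Related works

### 2.1 Guarantees under geometric or statistical assumptions

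Soltanolkotabi and Candès (2012) introduced the condition $\mu<r$ for noiseless SSC. Noisy guarantees were proved by Wang and Xu (2013), by Soltanolkotabi et al. (2014), and, for thresholding of inner products, by Heckel and Bölcskei (2015). Chandra et al. (2023) give an algebraic method under nondegeneracy conditions. These works aim at the true labels, and all of them restrict the arrangement of the subspaces.

For one subspace among outliers in $\mathbb R^n$, Hardt and Moitra (2013) handle inlier fractions above $d/n$ for points in general position. Bhaskara et al. (2019) go below that fraction for randomly perturbed outliers. List-decoding methods (Raghavendra and Yau, 2020; Bakshi and Kothari, 2021) allow arbitrary outliers but constrain the inlier distribution.

### 2.2 Guarantees for arbitrary data

Fitting a union of subspaces to arbitrary points is also called projective clustering. To our knowledge, published algorithms with a multiplicative guarantee either take time exponential in $d$ or $L$, or use dimension at least linear in $L$. This includes the bicriteria algorithms of Feldman et al. (2007) and Feldman and Langberg (2011).

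| Method | Number of subspaces | Dimension | Time |
|---|---|---|---|
| PCA (squared loss) | $1$ | $Ld$ | polynomial |
| Deshpande et al. (2006) | $L$ | $d$ | polynomial for fixed $L,d$ |
| Ding and Xu (2012), discarding some points | $L$ | $d$ | $2^{\mathrm{poly}(Ld)}Nn$ |
| This paper | $\tilde O(L^{1+\epsilon})$ | $d^{O(\log\log L)/\epsilon}$ | polynomial |
| This paper, if $d=L^{o(1)}$ | $L$ | $\tilde O(L^{o(1)})$ | polynomial |

*Table 1: $(1+\eta)$-approximations for fixed $\eta$ and $d\ge2$. The notation $\tilde O$ hides logarithms of $N$ and of the precision.*

The closest results are two worst-case guarantees for neighboring problems. Bhaskara and Tai (2019) learn dictionaries with additive error, given a bound on the coefficients. They do not control the number of distinct supports, which is the number of subspaces. Gao et al. (2025) approximate the codimension of one subspace that holds most of the points.

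Several of our tools are borrowed. Balancing is a regularized form of the normalization of Tyler (1987) and Forster (2002), computed by a reweighting similar to that of Cohen et al. (2015). Thresholding correlations with a data point appears in Heckel and Bölcskei (2015) and Bhaskara and Tai (2019). Decorrelation uses matrix scaling (Sinkhorn, 1964) and an energy argument in the style of Frieze and Kannan (1999). Its aim, making arbitrary data look random, is shared with Andoni and Razenshteyn (2015). The main new ingredient is Lemma 9.

## 3 Problem setup

**Notations:** The data are $x_1,\dots,x_N\in\mathbb R^n$, scaled so that $\|x_i\|\le1$. We identify points with their indices and assume $L\le N$. The identity matrix is $\mathrm{Id}$, and $\preceq$ is the semidefinite order. An *$(L,d)$-union* is a union of at most $L$ linear subspaces, each of dimension at most $d$. For such a union $\mathcal U$, put

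$$\mathrm{far}(\mathcal U,\delta)=\#\{i:\operatorname{dist}(x_i,\mathcal U)>\delta\},\qquad \mathrm{cost}_z(\mathcal U)=\Big(\sum_i\operatorname{dist}(x_i,\mathcal U)^z\Big)^{1/z}.$$

Our running times count operations on real numbers, with a symmetric eigendecomposition charged polynomial cost.

Labels are not identifiable without assumptions, so we measure success by the fit.

**Definition 1 (Agnostic fit).** A union $\hat{\mathcal U}$ is an *$\eta$-agnostic fit at level $\delta$* if every $(L,d)$-union $\mathcal U$ satisfies
$$\mathrm{far}\big(\hat{\mathcal U},(1+\eta)\delta\big)\le(1+\eta)\,\mathrm{far}(\mathcal U,\delta).$$

**Method:** A *trial* starts from a set $V$ of points and repeats three steps.

1. *Balance.* Reweight the points of $V$. Record the subspace $T$ of dominant directions, and compute whitened residuals.
2. *Decorrelate.* Run a self-expressive iteration on the residuals until their large inner products are rare.
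3. *Filter.* Replace $V$ by a random subset read off from that iteration. Stop if the subset is empty or not much smaller than $V$.

The algorithm runs many trials and keeps the recorded subspace that is close to the most points. It removes those points and repeats. Section 5 specifies each step.

**Models of analysis:** The upper bounds hold for arbitrary deterministic data, and probabilities refer only to the algorithm. The lower bound uses a random model built from hypergraphs.

## 4 Main results

### 4.1 Deterministic model

Let $\alpha,\delta,\eta,\epsilon\in(0,1]$, and let $\kappa\ge9$ be an odd integer. The main case is $\kappa=9$. Define

$$g=\frac{500\,d}{\eta},\qquad J=\min\{j\ge1:\ g^{\kappa^j}\ge1/\alpha\},\qquad D=g^{43(J+2)/\epsilon}.\tag{4.1}$$

Thus $J=O(\log\log(4/\alpha))$. Every $\mathrm{poly}(\cdot)$ below has absolute degree.

**Theorem 2 (Agnostic subspace clustering).** *Let $\alpha=\eta/(2L)$ and $\phi\in(0,1)$. For any data, in time $N^{\kappa}\,\mathrm{poly}(N,n,\log\frac1\delta,\log\frac1\phi)$, one can compute at most*
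$$M=\big\lceil2L\,(2L/\eta)^{\epsilon}\ln(2N)\big\rceil$$
*subspaces of dimension at most $D$. With probability at least $1-\phi$, their union is an $\eta$-agnostic fit at level $\delta$.*

**Noise level.** There is no threshold on $\delta$, and no inradius or incoherence appears. If all points are within $\delta$ of some $(L,d)$-union, then all are within $(1+\eta)\delta$ of the output. Arbitrary outliers are allowed too.

**Exactly $L$ subspaces.** Fix $\eta$ and suppose $d=L^{o(1)}$, so that $t=\log L/\log g\to\infty$. Take $\epsilon=\sqrt{(\log t)/t}$. Then $J=O(\log t)$ and $D=L^{O(\epsilon)}$. Divide the output into $L$ nearly equal groups and take the span of each. This gives $L$ subspaces of dimension $L^{o(1)}\log N$, still in polynomial time.

**Dimension independent of $L$.** For a fixed integer $k$, choosing $\kappa\ge(\ln(1/\alpha))^{1/k}$ gives $J\le k$. The dimension is then $(2d/\eta)^{O(k/\epsilon)}$. For fixed $\eta$, the factor $N^\kappa$ in the running time becomes $N^{O((\log L)^{1/k})}$.

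The level $\delta$ need not be known. One output serves all the usual losses, including the $K$-subspaces objective $z=2$.

**Corollary 3.** *Let $\xi\in(0,1)$. In time $N^\kappa\,\mathrm{poly}(N,n,\log\frac1\xi,\log\frac1\phi)$ one can compute a union $\hat{\mathcal U}$ of $O(M\eta^{-1}\log(2N/\xi))$ subspaces of dimension at most $D$. With probability at least $1-\phi$,*
$$\mathrm{cost}_z(\hat{\mathcal U})\le(1+\eta)^3\,\mathrm{cost}_z(\mathcal U)+\xi$$
*for all $z\in[1,\infty]$ and all $(L,d)$-unions $\mathcal U$ simultaneously.*

Both statements follow from a guarantee for one subspace hidden among arbitrary points.

**Theorem 4 (One subspace).** *A trial takes time $\mathrm{poly}(N,n,\log\frac1\alpha,\log\frac1\delta)$ and records subspaces of dimension at most $D$. Let $S$ be any subspace of dimension at most $d$. Let $I$ be any set of at least $\alpha N$ points within distance $\delta$ of $S$. With probability at least $N^{-\kappa}$, some recorded subspace is within $(1+\eta)\delta$ of at least $\frac12\alpha^\epsilon|I|$ points of $I$.*

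**Recovering a true subspace.** Suppose $\|x_i-y_i\|\le\delta$ with $y_i\in S$ for $i\in I$. Suppose also that any $\lceil\frac12\alpha^\epsilon|I|\rceil$ of the $y_i$ have a symmetrized convex hull of inradius at least $r$ in $S$. A successful trial finds a subspace $T$ within $3\delta$ of that many $y_i$, and hence of their hull. Every unit vector of $S$ is then within $3\delta/r$ of $T$, whatever the other points are.

### 4.2 Randomized model and a lower bound

Fix integers $s>a\ge2$ and $\gamma\in(0,1/2)$. Consider two distributions of $s$-uniform hypergraphs on $n$ vertices.

- **Null.** Each edge is present independently with probability $n^{a-s}$.
- **Planted.** Each vertex joins a set $Z$ independently with probability $n^{\gamma-1}$. Given $Z$, the edges are independent. They have probability $n^{\gamma(a-1-s)}$ inside $Z$ and $n^{a-s}$ elsewhere.

**Hypothesis H.** *For all such constants, no randomized polynomial-time test distinguishes the two distributions with error probability $o(1)$.*

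This is a random planted form of the dense-versus-random conjecture (Bhaskara et al., 2010; Chlamtáč et al., 2017). Dhawan et al. (2023, Theorem 2.2) prove that no polynomial of degree $n^{o(1)}$ weakly separates the two distributions. The hypothesis itself is unproved.

**Theorem 5.** *Assume Hypothesis H. Fix $\epsilon\in(0,1/2)$, $1\le c<1/\epsilon$ and $c'\ge0$. No randomized polynomial-time algorithm solves the following task with probability $2/3$. Given $L$, $d$ and $N$ unit vectors lying exactly on an $(L,d)$-union, find at most $L^{1+\epsilon}(d\log N)^{c'}$ subspaces of dimension at most $d^c$ whose union is within distance $1/2$ of every point.*

The exponent of $d$ in Theorem 2 is therefore optimal up to a factor $O(\log\log L)$. This holds even for noiseless data and a constant permitted error.

### 4.3 Geometric interpretation

This subsection is informal. After balancing, the residuals are spread over many directions. A cluster that is not yet fitted keeps part of its energy in $d$ directions, so its points are unusually correlated. Keeping only the neighbors of one cluster point, the *anchor*, therefore enriches the cluster.

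This alone is too slow. One step may enrich the cluster by only $\mathrm{poly}(d)$, while guessing an anchor in it takes about $L$ attempts. Over all steps, the number of attempts is $L^{\Theta(\log L/\log d)}$.

We need a step whose number of attempts is polynomial in its own gain. If large inner products are very rare, an anchor in the cluster gains enough to pay for itself. If they are common, we subtract the neighbors responsible for them. Subtraction can erase the cluster only if many of those neighbors are correlated with the cluster as a whole. In that case they are good anchors, and they are cheap to guess. Rarity is measured on $J$ doubly exponential scales, which is the source of the factor $\log\log L$.

## 5 Proof of the Deterministic Results

The proof has three steps.

1. Balancing either fits half of a cluster or leaves it with a large signed mean (Section 5.1).
2. A set with a large signed mean is enriched by the filter, at a cost polynomial in the gain (Sections 5.2 and 5.3).
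3. Enrichment cannot continue for long, so a trial eventually fits part of the cluster (Sections 5.4 and 5.5).

Let $q$ be the least odd integer with $q\ge6+6/\epsilon$, so that $13\le q\le14/\epsilon$. Put

$$R=g^{J+2},\qquad K=R^q,\qquad\rho=R^{-6}.$$

Then $4K^3/\eta\le g^{3q(J+2)+1}\le D$. If $D\ge N$, the span of the data satisfies all three statements of Section 4.1, and we return it. We therefore assume $D<N$, which bounds $K$ and $1/\eta$ by $N$.

In Sections 5.1–5.3, $V$ is the current set of points and $m=|V|$.

### 5.1 Balancing

**Lemma 6.** *In time $\mathrm{poly}(m,n,\log\frac1\delta)$ one can compute a subspace $T$ with $\dim T\le D$ and vectors $(u_i)_{i\in V}$ with*
$$\|u_i\|\le1,\qquad\sum_{i\in V}u_iu_i^{\top}\preceq mK^{-3}\,\mathrm{Id}.\tag{5.1}$$
*They have the following property. Let $I\subseteq V$ be a nonempty set of points within $\delta$ of a subspace $S$ of dimension at most $d$. If fewer than half of them are within $(1+\eta)\delta$ of $T$, then there are signs $\zeta_i\in\{\pm1\}$ with*
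$$\Big\|\frac1{|I|}\sum_{i\in I}\zeta_iu_i\Big\|^2\ge\frac{25}{g}.\tag{5.2}$$

**Proof.** For positive weights $c_i$, let
$$Q=\Big(\mathrm{Id}+\sum_{i\in V}c_ix_ix_i^\top\Big)^{-1},\qquad\ell_i=x_i^\top Qx_i.$$
We seek weights with
$$K^3/m\le c_i(\ell_i+\delta^2)\le2K^3/m\quad\text{for all }i.\tag{5.3}$$
Start from $c_i=K^3/m$, which satisfies the upper bound. While the lower bound fails for some $i$, double $c_i$. Doubling increases no $\ell_j$, so all upper bounds persist. They imply that each weight doubles at most $\log_2(2/\delta^2)$ times. The process thus ends with (5.3).

We have $0\prec Q\preceq\mathrm{Id}$ and $\operatorname{tr}(\mathrm{Id}-Q)=\sum_ic_i\ell_i\le2K^3$. Let $T$ be spanned by the eigenvectors of $Q$ with eigenvalue below $1/(1+\eta)$. Each contributes at least $\eta/2$ to this trace, so $\dim T\le4K^3/\eta\le D$. Moreover,
$$\operatorname{dist}(x_i,T)^2\le(1+\eta)\ell_i.\tag{5.4}$$

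Put $u_i=Q^{1/2}x_i/\sqrt{\ell_i+\delta^2}$, so that $\|u_i\|\le1$. The lower bound in (5.3) gives
$$\sum_iu_iu_i^\top\preceq\frac m{K^3}\,Q^{1/2}\Big(\sum_ic_ix_ix_i^\top\Big)Q^{1/2}=\frac m{K^3}(\mathrm{Id}-Q),$$
which proves (5.1).

Let $P$ be the orthogonal projection onto $Q^{1/2}S$. Since $Q\preceq\mathrm{Id}$, the vector $Q^{1/2}x_i$ is within $\delta$ of that subspace for every $i\in I$. If also $\operatorname{dist}(x_i,T)>(1+\eta)\delta$, then (5.4) gives $\ell_i>(1+\eta)\delta^2$. Hence
$$\|Pu_i\|^2\ge\frac{\ell_i-\delta^2}{\ell_i+\delta^2}\ge\frac\eta3.$$
By assumption this holds for more than half of $I$.

Let $\Delta$ be the maximum of $\big\||I|^{-1}\sum_{I}\zeta_iu_i\big\|$ over all signs. Every vector $v$ satisfies $|I|^{-1}\sum_{I}|\langle v,u_i\rangle|\le\Delta\|v\|$. Averaging over a standard Gaussian $v$ in $Q^{1/2}S$ gives
$$\tfrac12\sqrt{2/\pi}\,\sqrt{\eta/3}\le\Delta\sqrt d.$$
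Thus $\Delta^2\ge\eta/(6\pi d)\ge25/g$. ∎

### 5.2 Decorrelation

We first need a form of matrix scaling.

**Lemma 7.** *Let $(a_{ib})$ be a symmetric nonnegative matrix of order at most $m$. In time $\mathrm{poly}(m,\log(2+\sum a_{ib}))$ one can find $\omega_i\in(0,1]$ whose row sums $r_i=\sum_b\omega_i\omega_ba_{ib}$ satisfy $r_i\le1$ for all $i$, and $r_i\ge1/12$ whenever $\omega_i<1$.*

**Proof.** Start with all $\omega_i=2^{-k}$, where $k=\lceil\log_2(1+\sum a_{ib})\rceil$. Make one of the following moves as long as one applies: halve $\omega_i$ if $r_i>1$, or double $\omega_i$ if $\omega_i<1$ and $r_i<1/12$. Consider
$$\Psi=\sum_ir_i+\tfrac12\sum_i\log_2(1/\omega_i)\ge0.$$
Halving lowers the first sum by at least $\frac34r_i$. Doubling raises it by at most $3r_i$. Either move therefore lowers $\Psi$ by at least $1/4$. Initially $\Psi\le1+mk/2$, which bounds the number of moves. ∎

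Define odd exponents by $q_0=1$ and $q_j=q\kappa^{j-1}$ for $1\le j\le J+1$. Define thresholds by
$$\tau_J=g^{-2},\qquad\tau_{j-1}=g^{-1}K^{-3/q_j}\tau_j\quad(1\le j\le J),\qquad\lambda_j=K^{-1/q_j}\tau_j\quad(0\le j\le J).$$
Since $\sum_{j\ge1}1/q_j\le3/(2q)$, we have $\tau_0\ge R^{-1}K^{-9/(2q)}\ge\rho$. Consequently
$$\tau_j\ge\rho\ \ (j\ge0),\qquad\rho\le\lambda_j\le1\ \ (j\ge1),\qquad\lambda_0\ge\rho/K\ge K^{-3/2}.\tag{5.5}$$

**The iteration.** Start from $w_i=u_i$. Each *round* computes $A_{ib}=\langle w_i,w_b\rangle$ and *accepts* the set $V_0=V$. It then does the following for $j=1,\dots,J$ in order.

1. Apply Lemma 7 to $a_{ib}=m^{-1}|A_{ib}/\lambda_j|^{q_j}$ on $V_{j-1}$. Put $\omega_i=0$ outside $V_{j-1}$, and let $V_j=\{i:\omega_i=1\}$.
2. If $|V_{j-1}\setminus V_j|\le m/(JK)$, accept $V_j$ and go to the next $j$.
3. Otherwise end the round with an *update at level $j$*, applied to all $i$ simultaneously:
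$$w_i\leftarrow w_i-\lambda_j\sum_bG_{ib}w_b,\qquad G_{ib}=\frac{\omega_i\omega_b}{m}\Big(\frac{A_{ib}}{\lambda_j}\Big)^{q_j}.\tag{5.6}$$

The iteration stops after the first round that accepts $V_J$.

For an update, write $e_i=\sum_bG_{ib}A_{ib}$. Since $q_j$ is odd, $e_i=\sum_b|G_{ib}||A_{ib}|$.

**Lemma 8.** *The iteration has the following properties.*

*(a) The vectors $w_i$ always satisfy (5.1). An update at level $j$ lowers $\|w_i\|^2$ by at least $\lambda_je_i$.*

*(b) The number $\Lambda$ of rounds satisfies $g\Lambda\le K^2$ and $2(J+1)\Lambda\le K^2$.*

*(c) Every accepted set $V_j$ satisfies $|V\setminus V_j|\le m/K$ and*
$$\frac1m\sum_{i\in V_j}|A_{ib}/\lambda_j|^{q_j}\le1\quad\text{for all }b\in V_j.\tag{5.7}$$

**Proof.** (a) Assume (5.1) holds before an update. The matrix $G$ is positive semidefinite by the Schur product theorem. Its absolute row sums are $r_i\le1$, with $r_i=0$ outside $V_{j-1}$. Hence $0\preceq G\preceq\mathrm{Id}$. If $W$ has columns $w_i$, the update replaces $WW^\top$ by
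$$W(\mathrm{Id}-\lambda_jG)^2W^\top\preceq WW^\top.$$

For fixed $i$, the weights $\omega_i\omega_b/m$ sum to at most one. Hölder's inequality therefore gives
$$e_i\ge\lambda_jr_i^{1+1/q_j}\ge\lambda_jr_i^2.\tag{5.8}$$
The new squared norm of $w_i$ is at most
$$\|w_i\|^2-2\lambda_je_i+\lambda_j^2r_i^2\le\|w_i\|^2-\lambda_je_i.$$

(b) In an update, more than $m/(JK)$ indices have $r_i\ge1/12$. By (a), (5.5) and (5.8), each loses at least $\rho^2/144$ in squared norm. The squared norms initially sum to at most $m$. So $\Lambda\le145JKR^{12}$. Both $145Jg$ and $290J(J+1)$ are at most $R$, and $KR^{13}\le K^2$.

(c) Each accepted level removes at most $m/(JK)$ points. For $j\ge1$, (5.7) follows from $r_b\le1$, because $\omega=1$ on $V_j$. For $j=0$, Cauchy–Schwarz and (5.1) give $m^{-1}\sum_i|A_{ib}|\le K^{-3/2}\le\lambda_0$. ∎

### 5.3 The filter

Choose a round uniformly at random, and then one of its accepted sets $V_j$ uniformly at random. Let $A$ be the Gram matrix of that round. Toss a fair coin.

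- On heads, return $F=V\setminus V_j$.
- On tails, choose $b\in V$ and $\tau\in(0,1)$ uniformly and return $F=\{i\in V_j:|A_{ib}|\ge\tau\}$.

By Lemma 8(b), each combination of round, accepted level and coin has probability at least $K^{-2}$.

**Lemma 9 (The filter pays for itself).** *Let $I\subseteq V$ satisfy $|I|\ge\alpha m$ and (5.2). Call $F$ good if $|F|\le m/K$ and $|F\cap I|\ge\rho|I|$. Then*
$$\sum_{F\text{ good}}\Pr(F)\,\Big(\frac m{|F|}\Big)^{\kappa}\ge1.\tag{5.9}$$

**Proof.** Suppose the sum is less than one. Fix the signs from (5.2). At the start of each round define
$$\bar w=\frac1{|I|}\sum_{i\in I}\zeta_iw_i,\qquad\sigma_b=|\langle\bar w,w_b\rangle|.$$
Then
$$\sigma_b\le\frac1{|I|}\sum_{i\in I}|A_{ib}|\le1.\tag{5.10}$$

*Step 1: accepted sets contain almost all of $I$.* Every accepted set satisfies
$$|I\setminus V_j|<\rho|I|.\tag{5.11}$$
Otherwise $V\setminus V_j$ would be good, and would contribute at least $K^{-2}K^\kappa\ge1$ to (5.9).

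*Step 2: few vectors are correlated with $\bar w$.* We claim that every accepted set satisfies
$$\frac1m\sum_{b\in V_j}\Big(\frac{\sigma_b}{4\tau_j}\Big)^{q_{j+1}}\le2.\tag{5.12}$$
Write $y_b=\sigma_b/(4\tau_j)$. Take $b\in V_j$ with $y_b\ge1$, so that $\sigma_b\ge4\rho$. Take any $\tau\in[\sigma_b/4,\sigma_b/2]$. This interval has length at least $\rho\ge1/K$.

By (5.7), the corresponding set $F$ satisfies
$$|F|\le m(\lambda_j/\tau)^{q_j}\le\frac m{Ky_b^{q_j}}.$$
By (5.10) and (5.11), we have $\sigma_b\le\tau+\rho+|F\cap I|/|I|$. Thus $|F\cap I|/|I|\ge\sigma_b/2-\rho\ge\rho$, and $F$ is good. Summing the contributions of these outcomes to (5.9) gives
$$1>\frac1m\sum_{b\in V_j:\,y_b\ge1}K^{\kappa-3}\,y_b^{\kappa q_j}.$$

Each summand is at least $y_b^{q_{j+1}}$. For $j\ge1$ this holds because $q_{j+1}=\kappa q_j$. For $j=0$ we have $y_b\le1/\rho$, so $y_b^{q_1}\le R^{6q}=K^6\le K^{\kappa-3}$. The indices with $y_b<1$ add at most one to the left side of (5.12). This proves the claim.

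*Step 3: the iteration preserves $\bar w$.* Consider an update at level $j$. By convexity of the squared norm, $\|\bar w\|^2$ falls by at most
$$\frac{2\lambda_j}{|I|}\sum_{i\in I}\sum_b|G_{ib}|\,\sigma_b.\tag{5.13}$$
Fix $i$ and split the inner sum. The terms with $\sigma_b\le(4/g)|A_{ib}|$ total at most $(4/g)e_i$.

Every other nonzero term has $b\in V_{j-1}$ and $|A_{ib}|<g\sigma_b/4$. Since $\sigma_b\le1$ and $\tau_{j-1}=g^{-1}K^{-2/q_j}\lambda_j$, such a term satisfies
$$|G_{ib}|\,\sigma_b\le\frac1m\Big(\frac{g\sigma_b}{4\lambda_j}\Big)^{q_j}=\frac{K^{-2}}m\Big(\frac{\sigma_b}{4\tau_{j-1}}\Big)^{q_j}.$$
The set $V_{j-1}$ was accepted in this round. By (5.12), these terms total at most $2K^{-2}$. So (5.13) is at most
$$\frac8g\cdot\frac1{|I|}\sum_{i\in I}\lambda_je_i+4K^{-2}.$$

For each $i$, the quantities $\lambda_je_i$ sum to at most one over all updates, by Lemma 8(a). The total fall of $\|\bar w\|^2$ is therefore at most $8/g+4\Lambda K^{-2}\le12/g$. By (5.2), the last round has $\|\bar w\|^2\ge13/g$.

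*Step 4: contradiction.* The last round accepts $V_J$. We have $\|\bar w\|^2\le|I|^{-1}\sum_{b\in I}\sigma_b$. Using (5.11) and $\rho\le1/g$, we obtain
$$\frac1{|I|}\sum_{b\in I\cap V_J}\sigma_b\ge\frac{12}g.$$
Apply Jensen's inequality over $I$, and recall that $\tau_J=g^{-2}$:
$$\frac1m\sum_{b\in V_J}\Big(\frac{\sigma_b}{4\tau_J}\Big)^{q_{J+1}}\ge\alpha\,(3g)^{q_{J+1}}\ge3\alpha g^{\kappa^J}\ge3.$$
The last inequality is the definition of $J$ in (4.1). This contradicts (5.12). ∎

### 5.4 Proof of Theorem 4

A trial starts with $V$ equal to the whole data set. It applies Lemma 6, records $T$, runs the iteration and draws $F$. If $0<|F|\le|V|/K$, it continues with $V=F$. Otherwise it stops.

There are at most $1+\log_2N$ stages, each with at most $K^2\le N^2$ rounds. For $j\le J$, the minimality of $J$ gives $q_j\le q\max\{1,\log_g(1/\alpha)\}$. Every call to Lemma 7 thus takes polynomial time, which proves the time bound.

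Call $V$ *rich* if, for some integer $k\ge0$,
$$|V|\le K^{-k}N\quad\text{and}\quad|V\cap I|\ge\rho^k|I|.$$
The initial set is rich. Every rich set satisfies
$$1\ge\frac{|V\cap I|}{|V|}\ge(K\rho)^k\alpha\ge\alpha.$$
Since $K\rho=R^{q-6}$, it follows that $\rho^k\ge\alpha^{6/(q-6)}\ge\alpha^\epsilon$. A rich set therefore contains at least $\alpha^\epsilon|I|$ points of $I$.

We show by strong induction on $|V|$ that a trial at a rich set $V$ succeeds with probability at least $|V|^{-\kappa}$. If $T$ is within $(1+\eta)\delta$ of at least half of $V\cap I$, the trial has already succeeded. Otherwise Lemmas 6 and 9 apply to $V\cap I$. Each good $F$ is rich and smaller than $V$. The probability of success is then at least
$$\sum_{F\text{ good}}\Pr(F)\,|F|^{-\kappa}\ge|V|^{-\kappa}.\qquad∎$$

### 5.5 Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Let $V$ be the set of points not yet removed. Repeat the following step $M$ times, stopping early if $V$ is empty. Run $\lceil N^\kappa\ln(M/\phi)\rceil$ independent trials on $V$. Keep the recorded subspace that is within $(1+\eta)\delta$ of the most points of $V$, and remove those points.

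Let $\mathcal U$ minimize $f=\mathrm{far}(\mathcal U,\delta)$ among $(L,d)$-unions. Suppose that $|V|>(1+\eta)f$ at the start of a step. Then $|V|-f\ge\eta|V|/2$. Some subspace of $\mathcal U$ is therefore within $\delta$ of a set $I\subseteq V$ with
$$|I|\ge\frac{|V|-f}L\ge\alpha|V|.$$
By Theorem 4, except with probability $\phi/M$, the step multiplies $|V|-f$ by at most $1-\alpha^\epsilon/(2L)$.

With probability at least $1-\phi$, no step fails. If $|V|>(1+\eta)f$ still held at the end, then
$$0<|V|-f\le Ne^{-M\alpha^\epsilon/(2L)}\le\tfrac12,$$
which is impossible for an integer. ∎

**Proof of Corollary 3.** Apply Theorem 2 at the levels $\delta_k=(1+\eta)^{-k}$, $k=0,1,\dots$, stopping at the first that is at most $\xi/(2N)$. Divide $\phi$ equally among the levels. Let $\hat{\mathcal U}$ be the union of all outputs.

For $t\in[\xi/N,1]$, take the largest level with $(1+\eta)\delta_k\le t$. Then $\delta_k>t/(1+\eta)^2$, and every $(L,d)$-union $\mathcal U$ satisfies
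$$\mathrm{far}(\hat{\mathcal U},t)\le(1+\eta)\,\mathrm{far}\big(\mathcal U,t/(1+\eta)^2\big).$$
For $t>1$ the left side is zero. Since $\mathrm{cost}_z^z=\int_0^\infty zt^{z-1}\,\mathrm{far}(\cdot,t)\,dt$, we get
$$\mathrm{cost}_z(\hat{\mathcal U})^z\le N(\xi/N)^z+(1+\eta)^{2z+1}\mathrm{cost}_z(\mathcal U)^z.$$
Taking $z$-th roots proves the claim for finite $z$. The case $z=\infty$ follows in the limit. ∎

## 6 Proof of the Lower Bound

Following the edge encoding idea of Hardt and Moitra (2013), we represent an edge $e$ by the unit vector $x_e=\mathbf 1_e/\sqrt s\in\mathbb R^n$. We say that $e$ is *near* a subspace $T$ if $\operatorname{dist}(x_e,T)\le1/2$.

**Lemma 10.** *Let $\dim T\le h$ and $k=9h$. If $k$ edges, possibly repeated, are all near $T$, then they cover at most $7sk/8$ vertices.*

**Proof.** Suppose they cover more. Then more than $3sk/4$ vertices belong to exactly one of the $k$ edges. Write the matrix of edge vectors as $X'+X''$, where $X'$ keeps the rows of those vertices. The columns of $X'$ are orthogonal and have norm at most one. Also $\|X''\|_F^2<k/4$. With $P_T$ the projection onto $T$,
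$$\|P_T(X'+X'')\|_F\le\sqrt h+\tfrac12\sqrt k=\tfrac56\sqrt k.$$
Nearness requires this norm to be at least $\sqrt{3k/4}$, which is larger. ∎

**Proof of Theorem 5.** Suppose such an algorithm exists. Its output can be checked, so repetition raises its success probability to $1-o(1)$. We construct a test that contradicts Hypothesis H.

*Parameters.* Choose $\gamma$ with $\epsilon<\gamma<\min\{1/2,1/c\}$. Choose an integer $a\ge2$, and then a perfect square $s$ divisible by $8$, such that
$$\gamma(a-1)>a\epsilon+c'+2,\qquad s(1-c\gamma)>16a.\tag{6.1}$$
Put $d=\lceil2n^\gamma\rceil$, $k=9\lceil d^c\rceil$ and $L=2n^a+1$.

Let $p_0=n^{a-s}$ and $p_1=n^{\gamma(a-1-s)}$, so that $p_0=o(p_1)$. A planted hypergraph is distributed as $G_0\cup H_0$, where $G_0$ is null and $H_0$ is independent of it. The hypergraph $H_0$ lives on the random set $Z$ and has edge probability $(p_1-p_0)/(1-p_0)$. For large $n$ this probability lies in $[p_1/2,p_1]$.

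*The test.* Given $G$, draw independent copies $H_1,\dots,H_{n^a}$ of $H_0$, each with its own random vertex set. Run the algorithm, within its time bound, on the edge vectors of $G\cup H_1\cup\dots\cup H_{n^a}$ in lexicographic order. Answer "planted" if some returned subspace of dimension at most $d^c$ is near at least $k$ edges of $G$.

*A counting bound.* Put $v=7sk/8=O(n^{c\gamma})$. By (6.1),
$$\binom nv\big(v^sn^{2a-s}\big)^k\le\big[\mathrm e^{s}\,(v/n)^{s/8}\,n^{2a}\big]^k=o(1).\tag{6.2}$$

*Null case.* The left side of (6.2) bounds the expected number of $k$-tuples of distinct edges of $G$ that lie within $v$ vertices. With high probability there is no such tuple. By Lemma 10, the test then answers "null".

*Planted case.* Write $G=G_0\cup H_0$. By Chernoff bounds, the following hold with high probability: $G_0$ has at most $n^a$ edges, and every $H_j$ has at most $d$ vertices and $\Omega(n^{\gamma(a-1)})$ edges. The vectors then lie on an $(L,d)$-union, consisting of one line for each edge of $G_0$ and one coordinate subspace for each $H_j$. So with high probability the algorithm returns $O(n^{a(1+\epsilon)+c'})$ subspaces, and every edge is near one of them.

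A fixed edge belongs to $H_j$ with probability at most $n^{(\gamma-1)s}p_1=n^{\gamma(a-1)-s}$. The $H_j$ are independent, and $(n^a+1)n^{\gamma(a-1)}\le n^{2a}$. Hence (6.2) also bounds the expected number of $k$-tuples of edges, taken from $k$ different $H_j$, that lie within $v$ vertices. By Lemma 10, with high probability each returned subspace is near edges of fewer than $k$ of the $H_j$.

Call $j$ *hidden* if every returned subspace is near fewer than $k$ edges of $H_j$. Each returned subspace accounts for at most $k^2\le n^2$ pairs $(e,j)$ with $j$ hidden, $e\in H_j$ and $e$ near it. All pairs with $j$ hidden and $e\in H_j$ must be accounted for. With high probability, the fraction of hidden indices is therefore
$$O\big(n^{a\epsilon+c'+2-\gamma(a-1)}\big)=o(1).$$

The hypergraphs $H_0,\dots,H_{n^a}$ are exchangeable, and the algorithm's input is a symmetric function of them. The probability that $0$ is hidden thus equals the expected fraction of hidden indices, which is $o(1)$. When $0$ is not hidden, the test answers "planted". ∎

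## 7 Conclusion and Future Directions

We have shown that a union of subspaces can be fitted to arbitrary noisy data in polynomial time, with nearly optimal error and a dimension that barely depends on the number of subspaces. Under Hypothesis H, a trade-off between the number of subspaces and their dimension cannot be avoided.

The factor $\log\log L$ between Theorems 2 and 5 remains open. We reach dimension $d^{O(1/\epsilon)}$ only in superpolynomial time. Our constants are also far too large for practical use, and we have run no experiments. It would be interesting to know whether a few updates of the form (5.6) improve SSC or thresholding when the noise is structured.
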